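# An Example of Uniform Volume Estimation by Skew Lines

Claude

*Autonomous unpublished manuscript*

**Summary.** The volume of a convex subset of the unit ball of $\mathrm R^3$ is estimated from its chords on $n$ lines, and the error is measured uniformly over all such sets. For lines of the affine Hopf fibration, with chords weighted by its Jacobian, the least error of a linear estimator is shown to be $n^{-7/8}$ up to a logarithmic factor. Affine images of the fibration then give $n$ lines for which a multiple of the total ordinary chord length has error $O(n^{-7/8}\log^C n)$. With a bounded number of directions such an estimator cannot do better than order $n^{-2/3}$. For arbitrary lines our lower bound is only of order $n^{-1}$.

**Key words:** *integral geometry, line intercept sampling, skew lines, discrepancy, empirical processes.*

## Introduction

Koll (1994) proved that the mean chord length on independent random lines converges almost surely, uniformly over the convex figures in a bounded part of the plane. He also obtained a uniformly consistent line intercept estimator of area. We ask how small the uniform error can be made when the lines may be chosen.

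For independent uniform lines, the central limit theorem excludes an order better than $n^{-1/2}$. For chosen lines the planar answer is simple. Equidistant parallel lines give order $1/n$, since the chord length is a unimodal function of the position of the line. A figure consisting of one chord shows that this is optimal.

We therefore pass to space. Let $\mathcal K$ be the class of compact convex subsets of the unit ball $B\subset\mathrm R^3$. Write $V(K)$ for the volume and $\sigma(g,K)$ for the length of $g\cap K$. The error of lines $g_1,\dots,g_n$ with a common weight $w>0$ is
$$\sup_{K\in\mathcal K}\Big|\,w\sum_{k=1}^n\sigma(g_k,K)-V(K)\Big|.\tag{1}$$

Grids of parallel lines are the usual test systems of stereology (see, for example, Janáček and Jirák (2019)). For one direction the chord function has convex level sets, and (1) reduces to the discrepancy of $n$ points with respect to planar convex sets. This is at least $cn^{-2/3}$ (Schmidt (1975)) and can be made $O(n^{-2/3}\log^4n)$ (Beck (1988)). We know of no better published upper bound for (1).

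In section 2 we raise the exponent from $2/3$ to $7/8$ by using pairwise skew lines. We first take lines from one fibration and weight the chords (Corollary 2.1), and then treat (1) itself (Theorem 2.2). In section 3 we prove that $7/8$ is exact for the single fibration, whatever lines and coefficients are used (Theorem 3.1). This lower bound does not cover unions of fibrations. The best exponent in (1) is thus located in $[7/8,1]$ but not determined.

The fibration is the central projection of the Hopf fibration (see Ovsienko and Tabachnikov (2013)). Lindblad (2024) used the latter to integrate polynomials along curves on $S^3$. Other discrepancies of one-dimensional sets, with caps or lines as test sets, are studied by Bilyk and Brauchart (2025) and Steinerberger (2026). We use stratified sampling and the Fourier method as in Beck and Chen (1987), and chaining as in Pollard (1984). The geometric estimates to which we apply them are Lemmas 2.1, 2.2 and 3.1.

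## 1. Some facts about the skew fibration

The letters $c,C$ denote positive absolute constants which may change from place to place, and $|E|$ denotes area. Write the points of $\mathrm R^3=\mathrm C\times\mathrm R$ as $x=(z,t)$. The lines
$$g_p=\{((1+it)p,\,t):t\in\mathrm R\},\qquad p\in\mathrm C,$$
are pairwise skew and fill the space. The line through $x$ has parameter $p(x)=z/(1+it)$ and direction $v(x)=(ip(x),1)$. In the coordinates $(p,t)$ we have $dV=(1+t^2)\,dp\,dt$.

For a compact convex set $K$ put
$$f_K^\varphi(p)=\int 1_K((1+it)p,t)\,\varphi(t)\,dt .$$
We write $f_K$ when $\varphi=1$ and $\tau_K$ when $\varphi=1+t^2$. Thus $V(K)=\int\tau_K\,dp$. If $K$ lies in the slab $t_0\le t\le t_1$, on which $\varphi,\psi$ are smooth, then
$$f_K^{\varphi\psi}=\varphi(t_0)f_K^\psi+\int_{t_0}^{t_1}\varphi'(\lambda)\,f^\psi_{K\cap\{t\ge\lambda\}}\,d\lambda .\tag{2}$$
This allows us to change the weight in estimates which are uniform over convex sets.

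Let $a(x)=e\cdot x-b$, where $e=(e',e'')\in\mathrm C\times\mathrm R$ is a unit vector. On $g_p$ we have $a=\alpha(p)+t\theta(p)$, where the real functions $\alpha,\theta$ are given by
$$\alpha(p)-i\theta(p)=L(p):=p\,\overline{e'}-b-ie''.\tag{3}$$
We also write $\theta(x,e)=e\cdot v(x)$ for $\theta(p(x))$. It vanishes when the line is parallel to the plane $a=0$. The first lemma bounds the part of a convex surface which is nearly tangent to the lines. Put $Q=[-5,5]^3$.

**LEMMA 1.1.** *Let $\eta>0$.*

*(a) Let $P\subset Q$ be a convex polytope with interior points. The points $x\in\partial P$ whose outer normal $e$ satisfies $|\theta(x,e)|\le\eta$ form a set of area at most $C\eta$.*

*(b) Let $x_1,\dots,x_m\in Q$ be distinct, and let $N_j=\{e\in S^2:e\cdot x_k\le e\cdot x_j\text{ for all }k\}$. Then*
$$\sum_j|\{e\in N_j:|\theta(x_j,e)|\le\eta\}|\le C\eta .$$

PROOF

We use one factor of the classical representation of oriented planes in $\mathrm R^4$ by $S^2\times S^2$ (cf. Gluck and Warner (1983)). To a pair $(x,e)$ assign the vectors $X=(z,1+it)$ and $Y=(e',-e\cdot x+ie'')$ of $\mathrm C^2$. If $X^*$ corresponds to another point $x^*$, the Hermitian product satisfies
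$$\operatorname{Re}\langle X^*,Y\rangle=e\cdot(x^*-x),\qquad \langle X,Y\rangle=-i(1+t^2)\theta(x,e).$$
By Lagrange's identity,
$$\gamma(x,e)=(\gamma_1,\gamma_2)=\frac{(\langle X,Y\rangle,\det(X,Y))}{|X||Y|}$$
lies on the unit sphere of $i\mathrm R\times\mathrm C$. When one of $X/|X|$, $Y/|Y|$ is fixed, $\gamma$ depends isometrically on the other. So, for $x\in Q$, the map $\gamma$ is uniformly bi-Lipschitz in $e$ for fixed $x$. For fixed $e$ it is uniformly bi-Lipschitz on each plane with normal $e$.

Further, $Y/|Y|=J_\gamma X/|X|$, where
$$J_\gamma X=-\gamma_1X+\gamma_2(-\overline X_2,\overline X_1).$$
The real-linear map $J_\gamma$ is skew-symmetric, because $\operatorname{Re}\langle X,J_\gamma X\rangle=0$ for all $X\in\mathrm C^2$. Hence, if $\gamma(x,e)=\gamma(x^*,e^*)$, the numbers $e\cdot(x^*-x)$ and $e^*\cdot(x-x^*)$ have opposite signs or both vanish. For supporting planes both are nonpositive, so both vanish.

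It follows that the relative interiors of different facets in (a), and the interiors of different $N_j$ in (b), have disjoint images under $\gamma$. The images of the sets in question lie in the zone $|\gamma_1|\le C\eta$, whose area is at most $C\eta$.

q.e.d.

## 2. Uniform estimators of volume obtained from skew lines

Put $W=\{x:|p(x)|\le1,\ |t|\le1\}$, so that $B\subset W$. Let $\mathcal K_W$ be the class of compact convex subsets of $W$, the empty set included.

**2.1. Smoothness and entropy of chord functions.** For $s\in\mathrm C$ write $\Delta_sf(p)=f(p+s)+f(p-s)-2f(p)$.

**LEMMA 2.1.** *For $K\in\mathcal K_W$ we have $\|\Delta_sf_K\|_1\le C|s|^{3/2}$.*

PROOF

We may take $|s|\le1$. Since $\|f_K-f_{K'}\|_1\le V(K\triangle K')$, we may also assume that $K$ is a polytope with interior points. By (3) a plane contains at most one line $g_p$, and $f=f_K$ is locally Lipschitz outside the finitely many $p$ arising in this way from the facets.

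Let $S=S(K)=\{p:g_p\cap K\ne\emptyset\}$. On $\partial K$ the map $x\mapsto p(x)$ has Jacobian $|\theta|/(1+t^2)$. Let $\vartheta(p)$ be the smaller of the values of $|\theta|$ at the two ends of the chord. Lemma 1.1(a) gives
$$|\{p\in S:\vartheta(p)\le\eta\}|\le C\eta^2.$$
An end of the chord lying on a facet has height $T=-\alpha/\theta$, and $|\nabla T|\le2/|\theta|$. Consequently
$$\int_S\vartheta^{-3/2}dp\le C,\qquad \int_E|\nabla f|\,dp\le C|E|^{1/2}\quad\text{for all measurable }E.\tag{4}$$

The area formula gives $|S(K)|=\frac12\int_{\partial K}|\theta|/(1+t^2)$. The boundary of $K+2|s|B$ consists of the translated facets of $K$ and a remainder of area at most $C|s|$. Therefore $|S(K+2|s|B)|\le|S|+C|s|$. The set on the left contains $S$ and $S\pm s$, so
$$|S\triangle(S+s)|\le C|s|.$$

Let $E$ be the set of $p$ for which some, but not all, of $p,p\pm s$ belong to $S$. Then $|E|\le C|s|$, and (4) yields
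$$\int_E|\Delta_sf|\le|s|\int_{-1}^1\int_E|\nabla f(p+\lambda s)|\,dp\,d\lambda\le C|s|^{3/2}.$$

Suppose now that all three points belong to $S$ and that $\vartheta(p)\ge2|s|$. Take $T=-\alpha/\theta$ from the facet containing the upper end of the chord at $p$. The upper ends at $p\pm s$ have heights at most $T(p\pm s)$, and
$$T(p\pm s)-T(p)=\mp\frac{(\nabla\alpha+T(p)\nabla\theta)\cdot s}{\theta(p\pm s)} .$$
The sum of these two differences is at most $C|s|^2/\vartheta^2$. The lower end is treated in the same way. Thus
$$\Delta_sf(p)\le C(|s|/\vartheta(p))^{3/2},$$
and this is trivially true also when $\vartheta(p)<2|s|$.

By (4), the positive part of $\Delta_sf$ has integral at most $C|s|^{3/2}$. Since $\int\Delta_sf=0$, the lemma follows.

q.e.d.

Let $\delta\le\varepsilon\le1/2$ be powers of 2, and let $G=\delta(\mathrm Z+i\mathrm Z)$. A *needle* is a segment $\{x+\lambda v(x):|\lambda|\le2\varepsilon\}\subset W$ with $p(x)\in G$. We show that needles in convex position have only logarithmic total length. The alternative between a large facet and a large normal cone used below follows an idea of Arya, da Fonseca and Mount (2012).

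**LEMMA 2.2.** *Let $I_1,\dots,I_M$ be needles. Suppose that there are affine functions $a_j$ with $a_j>0$ on $I_j$ and $a_j\le0$ on $I_k$ for $k\neq j$. Then $M\le C\varepsilon^{-1}\log(1/\delta)$.*

PROOF

We may assume that $M\ge2$ and that $a_j$ has a unit gradient $e_j$. Let $x_j$ be the centre of $I_j$, and put $p_j=p(x_j)$, $\theta_j=\theta(x_j,e_j)$. A line carries at most two of the needles, so after discarding at most half of them the $p_j$ are distinct.

We first add constants to the $a_j$ so as to obtain
$$a_j(x_j)=h_j:=\varepsilon\max(|\theta_j|,\delta/16),\qquad a_j\le0\text{ on the middle half of }I_k\quad(k\ne j).\tag{5}$$
Initially $a_j(x_j)\ge2\varepsilon|\theta_j|$. If also $a_j(x_j)\ge\varepsilon\delta/16$, we only have to decrease $a_j$.

Otherwise apply (3) to $a_j$. We have $|\theta_j|\le\delta/32$ and $|L(p_j)|\le\delta/8$. Also $|e_j'|\ge1/2$, since $|e_j''|\le|e_j'|+|\theta_j|$. Hence $|L(p_k)|\ge\delta/4$. The number $\beta=-a_j(x_k)$ is at least $2\varepsilon|\theta(p_k)|$, so
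$$\delta/4\le|L(p_k)|\le\beta+2|\theta(p_k)|\le2\beta/\varepsilon.$$
On the middle half of $I_k$ we therefore have $a_j\le-\beta/2\le-\varepsilon\delta/16$, and $a_j$ can be increased as required.

Divide the indices into $C\log(1/\delta)$ groups, according to the octant containing $e_j$ and the power $\eta$ of 2 with $\eta/2<h_j/\varepsilon\le\eta$. It suffices to show that each group has at most $C/\varepsilon$ members. Keep one group, so that $e_j\cdot e_k\ge0$, and put
$$P=Q\cap\bigcap_k\{a_k\le h_k/2\},\qquad F_j=P\cap\{a_j=h_j/2\}.$$
The point $x_j$ violates only the $j$-th constraint, and $(x_j+x_k)/2\in P$ for $k\ne j$.

Put $y_j=x_j-h_je_j/2$ and $v_j=v(x_j)-\theta_je_j$. For $|\lambda|\le\varepsilon/2$ we have
$$y_j+\lambda v_j=x_j+\lambda v(x_j)-(h_j/2+\lambda\theta_j)e_j\in F_j.\tag{6}$$
This follows from (5), since $h_j/2+\lambda\theta_j\ge0$ and motion in the direction $-e_j$ does not increase any $a_k$. A small shift of $y_j$ in the direction $-\sum e_k$ gives an interior point of $P$. The faces $F_j$ overlap only in sets of area zero. We distinguish two cases.

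*Case 1: $|F_j|\ge h_j$.* We claim that $|\theta(x,e_j)|\le C\eta$ on a part of $F_j$ of area at least $c\varepsilon\eta$. For $\eta>1/2$ take all of $F_j$.

For $\eta\le1/2$ we have $|v_j|\ge1/2$. Take the part of $F_j$ within distance $\eta$ of the line $y_j+\mathrm Rv_j$. Either it is all of $F_j$, or by (6) it contains a triangle with base $\varepsilon/2$ and height $\eta$. Its points are within $C\eta$ of $g_{p_j}$, on which $\theta(\cdot,e_j)=\theta_j$. This proves the claim. By Lemma 1.1(a), at most $C/\varepsilon$ indices belong to this case.

*Case 2: $|F_j|<h_j$.* Put
$$U_j=\{u\perp e_j:\ |u|\le2,\ \ u\cdot(y-y_j)\le h_j/2\text{ for all }y\in F_j\}.$$
Let $\mu\le C$ be the diameter of $F_j$, and $\ell\le\mu$ its breadth perpendicular to a diameter. Then $\ell\mu\le2|F_j|<2h_j$. The set $U_j$ contains a rectangle with half-sides $\min(1,h_j/(4\ell))$ and $\min(1,h_j/(4\mu))$. Hence $|U_j|\ge ch_j$.

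For $u\in U_j$ the function $(e_j+u)\cdot(x-x_j)$ is nonpositive on $F_j$. Every segment from $x_j$ to a point of $P$ meets $F_j$, so the function is nonpositive on $P$. As $P$ contains $(x_j+x_k)/2$, it is nonpositive at each $x_k$. Thus $e=(e_j+u)/|e_j+u|$ belongs to $N_j$.

By (6), $|u\cdot v_j|\le h_j/\varepsilon\le\eta$, whence $|\theta(x_j,e)|\le2\eta$. These normals fill an area of at least $c\varepsilon\eta$. By Lemma 1.1(b), at most $C/\varepsilon$ indices belong to this case too.

q.e.d.

**LEMMA 2.3.** *There is a class $\mathcal K_\varepsilon\subset\mathcal K_W$ with*
$$\log\operatorname{card}\mathcal K_\varepsilon\le C\varepsilon^{-1}\log^3(1/\delta)$$
*such that every $K\in\mathcal K_W$ has some $K_\varepsilon\in\mathcal K_\varepsilon$ with $\max_G|f_K-f_{K_\varepsilon}|\le C\varepsilon$.*

PROOF

Divide each segment $g_p\cap W$, $p\in G$, into consecutive needles. There are at most $C\delta^{-3}$ needles in all. For each needle $I$ disjoint from $K$ choose an affine function $a_I$ which is positive on $I$ and nonpositive on $K$. Say that $I$ *cuts* $I'$ if $a_I>0$ somewhere on $I'$.

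Among any $m$ of these needles, join two if one cuts the other. By Lemma 2.2, independent sets of this graph have size at most $M=C\varepsilon^{-1}\log(1/\delta)$. By Turán's theorem the average degree is at least $m/M-1$. So some needle cuts at least $m/(2M)$ of them, itself included.

Remove the needles which it cuts and repeat. We obtain an intersection $P\supset K$ of at most $CM\log(1/\delta)$ half-spaces $\{a_I\le0\}$ which contains none of the needles disjoint from $K$. For $p\in G$, the $t$-length of $P\cap g_p\cap W$ thus exceeds $f_K(p)$ by at most $16\varepsilon$.

This length is determined within $2\delta$ by the trace of $P$ on the finite set $\{x\in W:p(x)\in G,\ t\in\delta\mathrm Z\}$. Half-spaces of $\mathrm R^3$ have at most $(m+1)^4$ traces on $m$ points (the Vapnik–Chervonenkis bound; see Pollard (1984), Chapter II). Hence $P$ has at most $\exp(CM\log^2(1/\delta))$ possible traces. Choose one $K$ for each trace that occurs.

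q.e.d.

**2.2. The basic approximation theorem.** We include a density, which will be needed for ordinary chord lengths.

**THEOREM 2.1.** *Let $\omega$ be a function on $[-1,1]^2$ with $1\le\omega\le\Lambda$ and Lipschitz constant at most $\Lambda$. Put $m=\int_{[-1,1]^2}dp/\omega$. For every $n\ge2$ there are $p_1,\dots,p_n\in[-1,1]^2$ such that*
$$\sup_{K\in\mathcal K_W}\Big|\frac mn\sum_{k=1}^n\omega(p_k)f_K(p_k)-\int f_K\,dp\Big|\le C\Lambda^Cn^{-7/8}\log^{5/2}n .\tag{7}$$

PROOF

Divide the square into $n$ rectangles of mass $m/n$ for the measure $dp/\omega$, each of diameter at most $d=C\Lambda n^{-1/2}$. For this, cut it into $\lfloor\sqrt n\rfloor$ vertical strips whose masses are nearly equal multiples of $m/n$, and then cut the strips horizontally.

Choose independent points $R_k$, one in each rectangle, with density $n/(m\omega)\le\Lambda n$. Let $\delta$ be the power of 2 in $(1/(2n),1/n]$. Write $\tilde p$ for a point of $G$ nearest to $p$, and put $\tilde F(p)=F(\tilde p)$. The $C\delta$-neighbourhood of $\partial K$ has volume at most $C\delta$, so
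$$\|\tilde f_K-f_K\|_1\le C\delta.\tag{8}$$
Define
$$Z(F)=\sum_k\big[\omega(R_k)\tilde F(R_k)-\mathrm E\,\omega(R_k)\tilde F(R_k)\big].$$

Let $F=f_K-f_{K'}$ with $\max_G|F|\le C\varepsilon$. For $|s|\le d$, Lemma 2.1 and (8) give
$$\|\tilde F(\cdot+s)-\tilde F\|_2^2=-\int\tilde F\,\Delta_s\tilde F\le C\varepsilon(d^{3/2}+\delta).$$
Bound the variance of each summand by its mean square difference from an independent copy. Since $\omega$ varies by at most $\Lambda d$ on a rectangle, we get
$$\operatorname{Var}Z(F)\le C\Lambda^C\Big(\varepsilon^2+n^2\int_{|s|\le d}\|\tilde F(\cdot+s)-\tilde F\|_2^2\,ds\Big)\le C\Lambda^C\varepsilon n^{1/4}.$$
The summands are bounded by $C\Lambda\varepsilon$. By Bernstein's inequality, outside an event of probability $2e^{-x}$,
$$|Z(F)|\le C\Lambda^C\big(\sqrt{\varepsilon x}\;n^{1/8}+\varepsilon x\big).$$

Apply this to all differences $F=f_{K_\varepsilon}-f_{K_{2\varepsilon}}$ from Lemma 2.3, where $\varepsilon=1/2,1/4,\dots,\delta$ and $K_1=\emptyset$. Take $x=C\varepsilon^{-1}\log^3n$ with $C$ large. With positive probability all the bounds hold simultaneously.

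Each bound is at most $C\Lambda^Cn^{1/8}\log^{3/2}n$, there are at most $C\log n$ levels, and $|Z(f_K-f_{K_\delta})|\le C\Lambda$. Therefore
$$\sup_K|Z(f_K)|\le C\Lambda^Cn^{1/8}\log^{5/2}n .$$
Multiply by $m/n$ and take $p_k=\tilde R_k$. The expectations then sum to $\int_{[-1,1]^2}\tilde f_K$. By (8) and the Lipschitz condition, the rounding contributes at most $C\Lambda\delta$ to (7).

q.e.d.

Taking $\omega=1$ and using (2), we obtain our first estimator.

**COROLLARY 2.1.** *For every $n\ge2$ there are $p_1,\dots,p_n$ such that*
$$\sup_{K\in\mathcal K}\Big|\frac4n\sum_{k=1}^n\tau_K(p_k)-V(K)\Big|\le Cn^{-7/8}\log^{5/2}n .$$

◇

**2.3. Ordinary chord lengths with equal weights.** The lines of one fibration spread out as $|t|$ grows. We compensate for this by mixing fibrations with different waists.

**LEMMA 2.4.** *For large $n$ there are an integer $J$ and numbers $a_j\in\mathrm R$, $b_j>0$, $c_j>0$, with $J,|a_j|,b_j,1/b_j,c_j\le\log^Cn$, such that*
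$$\sum_{j=1}^J\frac{c_j}{1+(t-a_j)^2/b_j^2}=1+O(1/n)\quad\text{uniformly for }|t|\le1 .$$

PROOF

Put $t=\tan(s/2)$. Take a positive $2\pi$-periodic function $H(s)$, equal to $1+t^2$ for $|s|\le\pi/2$, with $|\hat H(k)|\le Ce^{-c\sqrt{|k|}}$. It is obtained by joining $1+t^2$ to a constant with a cut-off function of Gevrey class 2.

Let $d=\lceil C\log^2n\rceil$ with $C$ large, $\rho=e^{-1/d}$, $J=d^2$ and $s_j=2\pi j/J$. Put
$$\psi(s)=\sum_{|k|\le d}\rho^{-|k|}\hat H(k)e^{iks},\qquad \Pi(s)=\sum_{k\in\mathrm Z}\rho^{|k|}e^{iks}.$$
By dominated convergence, $\psi\to H$ uniformly. So $0<\psi\le C$ for large $n$. Multiplying the series, we find
$$\frac1J\sum_j\psi(s_j)\Pi(s-s_j)=\sum_{|k|\le d}\hat H(k)e^{iks}+O(\rho^{J-d})=H(s)+O(1/n).$$

With $\zeta_j=\rho e^{is_j}$, the formula for the Poisson kernel gives
$$\frac{\Pi(s-s_j)}{1+t^2}=\frac{b_j}{(t-a_j)^2+b_j^2},\qquad a_j+ib_j=i\,\frac{1-\zeta_j}{1+\zeta_j}.$$
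Here $b_j\ge(1-\rho)/4$ and $|a_j+ib_j|\le2/(1-\rho)$. Take $c_j=\psi(s_j)/(Jb_j)$.

q.e.d.

**THEOREM 2.2.** *For every $n\ge2$ there are $n$ lines in $\mathrm R^3$ and a weight $w>0$ for which the error (1) is at most $Cn^{-7/8}\log^Cn$.*

PROOF

We may assume that $n$ is large. Notice first that (7) extends, with a larger $C$, to all compact convex subsets of $\{|p|\le1,\ |t|\le\Lambda\}$. Indeed, cut such a set by the planes $t=\pm1$. The projective map $(z,t)\mapsto(-iz/t,-1/t)$ preserves $p$ and takes each outer part to a member of $\mathcal K_W$. The length element becomes $dt/t^2$, with $1/\Lambda\le|t|\le1$, and (2) applies.

With the numbers of Lemma 2.4, put
$$A_j(z,t)=\Big(z,\frac{t-a_j}{b_j}\Big),\qquad\omega_j(p)=\sqrt{1+|p|^2/b_j^2},\qquad m_j=\int_{[-1,1]^2}\frac{dp}{\omega_j}.$$
For $K\in\mathcal K$ we have $\sigma(A_j^{-1}g_p,K)=b_j\omega_j(p)f_{A_jK}(p)$ and
$$V_j(K):=b_j\int f_{A_jK}\,dp=\int_K\frac{dV}{1+(t-a_j)^2/b_j^2}.$$
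Hence $\sum c_jV_j(K)=V(K)+O(1/n)$.

Put $w=n^{-1}\sum c_jm_j\le n^{-1}\log^Cn$. Choose integers $n_j\ge0$ with sum $n$ and $|n_j-c_jm_j/w|\le1$. Apply the extended form of (7) with $\omega=\omega_j$ and $\Lambda=\log^Cn$. We obtain $n_j$ lines $A_j^{-1}g_p$ whose total chord length in every $K\in\mathcal K$ is
$$\frac{n_j}{m_j}V_j(K)+O(n^{1/8}\log^Cn)=\frac{c_j}{w}V_j(K)+O(n^{1/8}\log^Cn).$$
For $n_j\le1$ this holds with any choice of lines. Sum over $j$ and multiply by $w$.

q.e.d.

Dividing by the estimate for $K=B$ gives the line intercept form, in which no weight appears.

**COROLLARY 2.2.** *For large $n$ the lines of Theorem 2.2 satisfy*
$$\sup_{K\in\mathcal K}\left|\frac{\sum_k\sigma(g_k,K)}{\sum_k\sigma(g_k,B)}-\frac{V(K)}{V(B)}\right|\le Cn^{-7/8}\log^Cn .$$

◇

## 3. Lower bounds

**3.1. The exponent 7/8 is exact for the fibration.** For a locally finite signed measure $\nu$ on the $p$-plane write $\nu(F)=\int F\,d\nu$, and put
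$$D=\sup_{K\in\mathcal K}|\nu(f_K)|.$$
Let $\Omega$ be the disc $|p|\le1/2$.

Rotations and translations of the $p$-plane are induced by affine maps of $\mathrm R^3$ which preserve $t$. In the next two lemmas, $p=u+iy$ may therefore be any positively oriented Cartesian coordinates, with $z=(1+it)p$. The sets $\Omega$ and $B$ stay fixed. All test functions are smooth.

**LEMMA 3.1.** *Let $h>0$. Consider finitely many disjoint intervals $[u_k-4\ell_k,u_k+4\ell_k]$ such that the numbers $\mu_k=h/\ell_k$ have sum at most $1/20$. Let*
$$F_k(p)=\psi_k\big((u-u_k)/\ell_k,\ y/h\big)$$
*be supported in $\Omega$, where $\psi_k$ is supported in $(1,2)\times(-1,1)$ and $\|\psi_k\|_{C^2}\le1$. Then $|\sum_k\mu_k\nu(F_k)|\le CD$.*

PROOF

We construct two convex sets whose chord functions differ by a constant multiple of $\sum\mu_kF_k$. Choose disjoint intervals $[t_k-4\mu_k,t_k+4\mu_k]\subset[-1/4,1/4]$, in the same order as the $u_k$. For fixed $k$ put
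$$U=\frac{u-u_k}{\ell_k},\qquad H=\frac yh,\qquad T=\frac{t-t_k}{\mu_k},$$
$$X=\frac{\operatorname{Re}z-u_k}{\ell_k}=U-t\mu_kH,$$
$$Z=\frac{\operatorname{Im}z-tu_k-t_k(\operatorname{Re}z-u_k)}{h}=(1+tt_k)H+TU .$$
Then $(X,Z,T)$ are affine coordinates in $\mathrm R^3$. The map $(U,H,T)\mapsto(X,Z,T)$ is polynomial with bounded coefficients, and it is linear in $(U,H)$ with determinant $1+t^2$. So this map and its inverse have uniformly bounded derivatives on bounded sets.

Define a convex set and a box by
$$E_k=\{10Z\ge\sqrt{1+X^2+T^2}\},\qquad B_k=\{1\le U\le2,\ |H|\le1,\ |T|\le3\}.$$
The boxes are disjoint. On $B_j$, $j\ne k$, the $k$-th coordinates $U,T$ have the same sign and absolute values at least 4. There $Z\ge UT-17/16\ge|U|+|T|$, and hence
$$B_j\subset E_k\qquad(j\ne k).\tag{9}$$

For fixed $U,H$ in $B_k$, the function $10Z-\sqrt{1+X^2+T^2}$ increases in $T$, is negative at $T=-2$ and is positive at $T=2$. So each line of the fibration meeting $B_k$ crosses $\partial E_k$ exactly once in the box, at a point with $|T|<2$.

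Fix a smooth function $\zeta$ supported in $(-3,3)$ and equal to 1 on $[-2,2]$. Let $E_k'$ be the image of $E_k$ under the map
$$(U,H,T)\mapsto(U,H,T-\kappa\psi_k(U,H)\zeta(T)).$$
This map is the identity outside $B_k$, and in the affine coordinates it is within $C\kappa$ of the identity in $C^2$. The Hessian of $\sqrt{1+X^2+T^2}$ is uniformly positive definite on bounded sets. For a small absolute $\kappa>0$, the set $E_k'$ is therefore again the epigraph of a convex function.

Put $K=B\cap\bigcap E_k$ and $K'=B\cap\bigcap E_k'$. All changes take place where $p\in\Omega$ and $|t|\le1/4$, hence inside $B$. By (9) they do not interfere with each other. Thus $f_{K'}-f_K=\kappa\sum\mu_kF_k$, and the sum in question is at most $2D/\kappa$ in absolute value.

q.e.d.

The freedom to choose the $\mu_k$ turns this into an estimate for a sum of squares.

**LEMMA 3.2.** *Let $h=r^2$, where $r>0$ is smaller than a suitable absolute constant. Let $F_j$, $j\in\mathrm Z$, be supported in $\Omega\cap\{|u-jr|\le r,\ |y|<h\}$, and suppose that $|\partial_u^a\partial_y^bF_j|\le r^{-a}h^{-b}$ for $a+b\le2$. Then*
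$$\sum_j\nu(F_j)^2\le CD^2/r .$$

PROOF

Keep only the nonzero $F_j$, of which there are at most $C/r$. After changing signs, $s_j=\nu(F_j)\ge0$. We may assume that $s=(\sum s_j^2)^{1/2}>0$. Put
$$\mu_j=r+\sqrt r\,s_j/s,\qquad \ell_j=h/\mu_j\le r.$$
Then $\sum\mu_j^2\le Cr$ and $\mu_j\le2\sqrt r$.

By a regularly spaced partition of unity in $u$, split $F_j$ into at most $Cr/\ell_j=C\mu_j/r$ pieces, each supported over an open interval of length $\ell_j$. Up to a constant factor, each piece has the form required in Lemma 3.1, with $\mu=\mu_j$. The sum of $\mu$ over all pieces is at most $C\sum\mu_j^2/r\le C$.

Sort the pieces by the residues of $j$ and of the number of the piece modulo a large constant. Within one class the enlarged intervals of Lemma 3.1 are disjoint. Since each $\mu_j$ is small, every class splits into a bounded number of subclasses with $\sum\mu\le1/20$. Applying Lemma 3.1 to each subclass, we get
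$$\sqrt r\,s\le\sum_j\mu_js_j\le CD .$$

q.e.d.

**THEOREM 3.1.** *For all $p_1,\dots,p_n\in\mathrm C$ and all real $w_1,\dots,w_n$,*
$$\sup_{K\in\mathcal K}\Big|\sum_{k=1}^nw_k\tau_K(p_k)-V(K)\Big|\ge cn^{-7/8}.$$

PROOF

Let $\nu$ be the measure with masses $w_k$ at the $p_k$, minus Lebesgue measure. By (2), $D$ is at most a constant times the supremum in the statement.

Fix a smooth $\chi$ supported in $\Omega$ and equal to 1 for $|p|\le1/4$, and put $\nu'=\chi\nu$. Fix also a smooth $\varphi\ge0$ with integral 1, supported in the open unit disc. For small $h=r^2$ put $\Phi(u,y)=\varphi(u/r,y/h)$.

Apply Lemma 3.2, with the origin at an arbitrary point $q$, to a constant multiple of the functions $\chi(p)\Phi(q+jr-p)$. It gives
$$\sum_j|\nu'*\Phi(q+jr)|^2\le CD^2/r .$$
Integrating $q$ over a rectangle with sides $r$ and $C$, we obtain $\|\nu'*\Phi\|_2^2\le CD^2$.

On the rectangle $|\xi_1|\le c/r$, $|\xi_2|\le c/h$ we have $|\hat\Phi|\ge ch^{3/2}$. By Plancherel's theorem, the integral of $|\widehat{\nu'}|^2$ over this rectangle is at most $CD^2h^{-3}$. The direction of the $u$-axis was arbitrary, and $C/r$ rotated copies of the rectangle cover the disc $|\xi|\le c/h$. Therefore
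$$\int_{|\xi|\le R}|\widehat{\nu'}|^2\,d\xi\le CD^2R^{7/2}\qquad(R\ge1).\tag{10}$$

Now put $s=n^{-1/2}/16$ and $\varphi_s(p)=s^{-2}\varphi(p/s)$. If $|p|\le1/8$ and $p$ is at distance at least $s$ from every $p_k$, then $\nu'*\varphi_s(p)=-1$. Such points fill an area of at least $\pi/64-\pi/256$. Since $\hat\varphi$ decreases rapidly, summing (10) over dyadic annuli gives
$$c\le\|\nu'*\varphi_s\|_2^2\le CD^2s^{-7/2}.$$
Thus $D\ge cs^{7/4}\ge cn^{-7/8}$.

q.e.d.

**3.2. Other systems of lines.** The second part of the following theorem adapts the cap construction of Schmidt (1975).

**THEOREM 3.2.** *For any $n$ lines and any $w>0$, the error (1) is at least $c/n$. If the lines have at most $q$ directions, it is at least $cq^{-1}n^{-2/3}$.*

PROOF

Now let $D$ denote (1). We may assume $D\le1$. Then $w\sum\sigma(g_k,B)\ge3$, and in particular $w\ge1/n$. Taking for $K$ the longest of the chords $g_k\cap B$, we get $D\ge3/n$.

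For the second assertion we may assume that $qD$ is smaller than a suitable constant. Testing (1) on $\frac14B$, we find a direction whose lines meeting $\frac14B$ have total weight at least $c/q$. Call this direction vertical. The traces of these lines on the horizontal plane lie in the disc of radius $1/4$.

Consider the $m$ caps between a circle of radius $1/4$ and an inscribed regular $m$-gon, with the sides of the polygon excluded. Each cap has area of order $m^{-3}$. Averaging the centre of the circle over the disc of radius $1/2$, we find a position in which the caps contain traces of total weight at least $c/(qm^2)$.

Let $k$ be the number of caps containing a trace. Both the polygon and its union with these $k$ caps are convex. The prisms over them with $|t|\le1/2$ lie in $B$, and comparing the two prisms gives
$$\frac{c}{qm^2}\le\frac{Ck}{m^3}+2D .$$
With $m=\lfloor c'(qD)^{-1/2}\rfloor$ and $c'$ small, it follows that $k\ge cm/q$.

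Choose one trace from each of the $k$ caps. These points are in convex position, so $k$ of the lines run along the boundary of the prism over their convex hull. Compare this prism with slightly shrunken copies of it, or with the empty set if it has no interior. We obtain
$$2D\ge kw\ge\frac{c}{qn}(qD)^{-1/2},$$
which is the required bound.

q.e.d.
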